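# Contractive Online Learning Is Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The passive online learner-unlearner of Hu, Schölkopf and Sanyal answers a deletion request by adding noise to the current model. It can be built on any online learner with Markovian, contractive updates, but they instantiate it only with online gradient descent (OGD). We ask which other learners qualify, and show that asymptotically there are none. For smooth convex costs in dimension $d\ge2$, every deterministic Markovian learner that is contractive in some continuous metric and has $O(\sqrt T)$ regret behaves as preconditioned, projected OGD on almost every window of order $\sqrt T$ rounds. We also determine the minimax regret of these learners, including the leading constant. It is $(\Gamma+o(1))\sqrt T$, where, for a normed space, $\Gamma$ is its Banach–Mazur distance from Euclidean space. On the $\ell_1$ ball, passive unlearning therefore costs $\sqrt{dT}$ even if no deletion is ever requested, while retraining achieves $O(\sqrt{T\log d}+k)$ with $k$ deletions.

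## 1 Introduction

Machine unlearning asks a deployed model to behave as though selected training points had never been seen. Hu, Schölkopf and Sanyal [9] brought this requirement to online convex optimization, where deletion requests arrive between updates. Their *passive* algorithm runs a base learner unchanged and perturbs its iterate whenever a request arrives. The guarantee needs three properties of the base learner: its only memory is its iterate, its updates do not expand distances, and its steps are bounded. Contraction plays the same role in privacy amplification by iteration [7], in stability bounds [8], and in offline unlearning [6].

These properties do not mention gradients, and the amplification argument works in any norm. One might therefore hope to pair each problem with a contractive learner suited to its geometry, as one does with mirror descent [15]. This leads to our question: *which low-regret learners are contractive, and how small can their regret be?*

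Earlier results exclude particular update rules. Asi et al. [3] showed that the versions of mirror descent used in $\ell_1$ geometry are not contractive, and Vansover-Hager et al. [17] showed that mirror descent can amplify a perturbation exponentially. Boudou et al. [5] showed that non-affine aggregation of gradients breaks monotonicity. Levy and Duchi [10] proved regret lower bounds for gradient descent with a fixed preconditioner. These works leave open whether some other rule could be contractive, perhaps in a specially designed metric.

We answer the question without assuming a form for the update. It may read the whole cost function, depend on it discontinuously, and change from round to round. Our contributions are as follows.

- **Structure.** A contractive Markovian learner with $O(\sqrt T)$ regret is asymptotically preconditioned OGD (Theorem 1). No such learner is contractive in a non-Hilbertian norm (Corollary 1).
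- **Exact regret.** No contractive Markovian learner improves the textbook bound for optimally preconditioned OGD, even by a constant factor (Theorem 2).
- **The cost of passive unlearning.** On the $\ell_1$ ball, passive unlearning loses a factor of order $\sqrt{d/\log d}$ against retraining (Corollary 2). Under Euclidean contraction, a polynomial gap already appears at short horizons (Theorem 3).

Section 2 sets up the problem, Section 3 characterizes contractive learners, Section 4 applies the results to unlearning, and Section 5 discusses their scope. Full proofs are in the appendices.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Online convex optimization.** Let $d\ge2$, and let $\mathcal K\subset\mathbb R^d$ be compact and convex, with nonempty interior $\mathcal K^\circ$ and diameter $D$. Let $\mathcal G$ be the unit ball of a norm on $\mathbb R^d$, lying between the Euclidean balls of radii $\ell$ and $L$. An unmarked norm is Euclidean.

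Fix any $\beta>0$. The class $\mathcal F$ consists of the convex, $\beta$-smooth functions on $\mathbb R^d$ whose gradients on $\mathcal K$ lie in $\mathcal G$. In round $t$ the learner plays $z_t\in\mathcal K$ and then observes $f_t\in\mathcal F$. Its worst-case regret is
$$R_T=\sup_{f_1,\dots,f_T}\ \max_{u\in\mathcal K}\ \sum_{t=1}^T\bigl(f_t(z_t)-f_t(u)\bigr).$$

**Preconditioned OGD.** For $H\succ0$, let $\|x\|_H^2=x^\top Hx$, and let $\Pi_H$ be the projection onto $\mathcal K$ in this norm. The learner $\mathrm{OGD}_H$ is
$$y_{t+1}=\Pi_H\bigl[y_t-T^{-1/2}H^{-1}\nabla f_t(y_t)\bigr].$$
Define $\varrho_H=\min_c\max_{u\in\mathcal K}\|u-c\|_H$ and $L_H=\max_{v\in\mathcal G}\|v\|_{H^{-1}}$. The standard analysis [18] gives, for all $u\in\mathcal K$,
$$\frac{f_t(y_t)-f_t(u)}{\sqrt T}\le\frac12\|u-y_t\|_H^2-\frac12\|u-y_{t+1}\|_H^2+\frac{L_H^2}{2T}.\tag{1}$$
Started at the minimizing centre $c$, the learner thus has $R_T\le\frac12(\varrho_H^2+L_H^2)\sqrt T$. The best constant obtainable this way is
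$$\Gamma=\min_{H\succ0}\tfrac12(\varrho_H^2+L_H^2)=\min_{H\succ0}\varrho_HL_H.$$
If $\mathcal K$ is the unit ball of a normed space and $\mathcal G$ is the dual ball, then $\Gamma$ is the Banach–Mazur distance from that space to $\ell_2^d$.

### 2.2 Passive unlearning and stable learners

**Passive OLU.** An online learner-unlearner (OLU) also receives up to $k$ requests, each naming a past cost. It is an $(\alpha,\varepsilon)$-OLU if, between consecutive requests, its outputs are within $\alpha$-Rényi divergence $\varepsilon$ of those of a run that skipped the costs deleted so far [9].

The passive construction starts from deterministic maps $g_t:\mathcal F\times\mathcal K\to\mathcal K$ satisfying
$$z_{t+1}=g_t(f_t,z_t),\tag{C1}$$
$$\|g_t(f,x)-g_t(f,y)\|\le\|x-y\|,\tag{C2}$$
$$\|g_t(f,x)-x\|\le\Delta.\tag{C3}$$
By [9, Theorem 1], adding $\mathcal N(0,i^2\Delta^2\varepsilon^{-1}I)$ to the iterate at the $i$-th request gives an $(\alpha,\alpha\varepsilon)$-OLU. We project back onto $\mathcal K$ after adding the noise. This nonexpansive step can be absorbed into the next update, so the guarantee is unchanged.

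**Stable learners.** For our main results we drop (C3) and weaken (C2).

**Definition 1.** A family $(\mathcal A_T)$ of learners satisfying (C1), one for each horizon, is *stable* if there is a nondecreasing function $\omega$ with $\omega(0+)=0$ and the following property. Any two runs of any $\mathcal A_T$ that are started in the same round from $x,y\in\mathcal K$, and receive the same costs, stay within distance $\omega(\|x-y\|)$.

Suppose (C2) holds with the Euclidean distance replaced by a fixed continuous function $\rho:\mathcal K^2\to[0,\infty)$ that vanishes exactly on the diagonal. By compactness, the family is then stable. This covers contraction in any norm, in any metric inducing the usual topology, and in the Bregman divergence of any strictly convex function that is $C^1$ on a neighbourhood of $\mathcal K$.

## 3 Contractive Learners

### 3.1 Structural guarantee

OGD needs order $\sqrt T$ rounds to cross $\mathcal K$, so we compare learners on windows of this length.

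**Theorem 1.** *Let $(\mathcal A_T)$ be stable with $R_T\le A\sqrt T$, and fix $N,\epsilon>0$. For all but $o(T)$ rounds $t\le T-N\sqrt T$, there is a matrix $H\succ0$ with $\varrho_H^2\le2A$ and the following property. For every $x\in\mathcal K$ and every cost sequence, the runs $(z_s)$ of $\mathcal A_T$ and $(y_s)$ of $\mathrm{OGD}_H$, both started from $x$ in round $t$, satisfy*
$$\frac1{\sqrt T}\sum_{t\le s\le t+N\sqrt T}\|z_s-y_s\|\le\epsilon.$$

The matrix is chosen before the starting point and the costs. The conclusion includes the boundary of $\mathcal K$, so the projection is forced as well as the gradient step. Averaging over the window is necessary: on a symmetric domain, a learner can reflect its iterate and reflect it back once every $\sqrt T$ rounds.

**Proof sketch.** The adversary can steer a low-regret learner to any chosen point. If one round trip earned it regret of order $\sqrt T$, stability would let it repeat the trip many times. Hence round trips earn nothing. This forces a convex potential $\psi$ for which the learner performs mirror descent in the limit.

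Now follow two nearby runs in the dual coordinates $\nabla\psi$. Linear costs transport the pair without changing its gap. Quadratic costs change the gap in a way that depends on the local shape of $\psi$. Unless $\psi$ is quadratic, alternating the two pulls the runs apart. See Appendix A. ∎

The round-trip argument is in the spirit of the no-arbitrage characterization of market makers [1]. Path independence is an axiom there, whereas we derive it from regret and stability.

**Corollary 1.** *If a family with $R_T=O(\sqrt T)$ satisfies (C1), and satisfies (C2) in a fixed norm, then that norm comes from an inner product.*

Ohta and Sturm [11] proved a rigidity result of a similar kind for heat flow on normed spaces.

### 3.2 Regret guarantee

**Theorem 2.** *Every stable family satisfies*
$$\liminf_{T\to\infty}\frac{R_T}{\sqrt T}\ge\Gamma.$$
*For an optimal $H$, the learner $\mathrm{OGD}_H$ has $R_T\le\Gamma\sqrt T$. For large $T$ it satisfies (C1)–(C3) in $\|\cdot\|_H$, with $\Delta=L_H/\sqrt T$.*

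**Proof sketch.** Theorem 1 alone is not enough, because its errors could accumulate over $\sqrt T$ windows. We instead track the largest regret against $u$ that can be forced by round $\tau T$, and write it as $W(\tau,u)\sqrt T$. If the learner acts as $\mathrm{OGD}_H$ near that round, then $W(\tau,\cdot)$ is strongly convex in $\|\cdot\|_H$, which contributes $\varrho_H^2/2$. Random signs make $W$ grow in time at rate at least $L_H^2/2$. The two contributions add. See Appendix A. ∎

## 4 The Cost of Passive Unlearning

Until a request arrives, a passive OLU coincides with its base learner. Theorem 2 therefore applies to every passive OLU with a stable base, in the worst case over schedules with at most $k$ requests.

We measure regret against a fixed comparator. The regret in [9] changes the comparator at each request. The two notions agree on the empty schedule, so our lower bounds hold for both.

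**Corollary 2.** *Fix $k$ and $\varepsilon$. Among passive $(\alpha,\alpha\varepsilon)$-OLUs with a stable base, the optimal worst-case expected regret is $(\Gamma+o(1))\sqrt T$. If $\mathcal K$ is the $\ell_1$ ball and $\mathcal G=[-1,1]^d$, then $\Gamma=\sqrt d$, while an exact OLU based on retraining has regret at most $e\sqrt{T\ln(2d)}+2k$.*

These statements let $T$ grow with $d$ fixed. Under the original condition (C2), a different argument gives an explicit bound.

**Theorem 3.** *Let $\mathcal K$ be the $\ell_1$ ball, let $\mathcal G=[-1,1]^d$, and put $J=\bigl\lfloor\frac1{25}\sqrt{d/\ln(2d+1)}\bigr\rfloor$. For every $T\ge J$, every learner satisfying (C1) and (C2) has*
$$R_T\ge\tfrac1{14}\sqrt{JT}.$$
*Linear costs suffice. The bound also holds in expectation for randomized learners that satisfy (C1) and (C2) for each value of their seed.*

For large $d$ this bound has order $(d/\log d)^{1/4}\sqrt T$. Both results are proved in Appendix B.

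## 5 Discussion and Open Problems

Table 1 compares the results on the $\ell_1$ ball. The lower bound of [10] concerns one update rule. Theorem 2 covers every stable rule, gives the sharp constant, and holds for every pair $(\mathcal K,\mathcal G)$.

| Learners | Horizon | Regret | Source |
|---|---|---|---|
| Unprojected OGD, fixed preconditioner | $T\ge d$ | $\Omega(\sqrt{dT})$ | [10] |
| Best passive OLU with a stable base | $T\to\infty$ | $(1+o(1))\sqrt{dT}$ | Corollary 2 |
| Any learner with (C1) and (C2) | $T\ge\sqrt d$ | $\Omega((d/\log d)^{1/4}\sqrt T)$ | Theorem 3 |
| Retraining | any | $O(\sqrt{T\log d}+k)$ | Corollary 2 |

*Table 1: Regret on the $\ell_1$ ball with gradients bounded in $\ell_\infty$.*

Theorem 1 needs both $d\ge2$ and $\beta>0$. On an interval, mirror descent with a smooth, strongly convex potential and small steps is nonexpansive in the metric $|\psi'(x)-\psi'(y)|$. On a box with linear costs, the same holds coordinate by coordinate.

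Our results concern learners whose memory is their iterate. They do not exclude every algorithm that unlearns by adding noise. They do show that improving on $\Gamma$ requires giving up (C1), stability or determinism. Radić, Singhal and Sanyal [13] reach a related conclusion offline: unlearning from the model and the forget set alone can require extra memorization.

Several questions remain open. Our proofs of Theorems 1 and 2 use compactness, so they give no convergence rate. We do not know whether Theorem 2 holds for randomized base learners, or whether $\sqrt{dT}$ is the right order when $T$ is polynomial in $d$. It would also be useful to know how much auxiliary memory a contractive learner needs to recover $\sqrt{T\log d}$ on smooth convex costs.

## References

1. J. Abernethy, Y. Chen, J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM TEAC*, 2013.
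2. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.
3. H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.
4. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
5. T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
6. E. Chien, H. Wang, Z. Chen, P. Li. Certified machine unlearning via noisy stochastic gradient descent. *NeurIPS*, 2024.
7. V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
8. M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
9. Y. Hu, B. Schölkopf, A. Sanyal. Online learning and unlearning. arXiv:2505.08557, 2025.
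10. D. Levy, J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.
11. S. Ohta, K.-T. Sturm. Non-contraction of heat flow on Minkowski spaces. *Arch. Ration. Mech. Anal.*, 2012.
12. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
13. L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
14. O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
15. N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
16. V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.
17. S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.
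18. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Omitted Proofs for Section 3

Assume that the family is stable and that $R_T\le A\sqrt T$ for all $T$ in an infinite set. Fix a free ultrafilter on $\mathbb N$ containing that set. The expressions "almost all $T$", $\lim_T$, and $o(\cdot)$ in $T$ refer to this ultrafilter.

### A.1 Segments and value functions

A *segment* consists of rounds $t\le t'$, an arbitrary starting state $z_t\in\mathcal K$, and costs $f_t,\dots,f_{t'-1}$. Its *length* is $(t'-t)/\sqrt T$. Its *score* is the function
$$r(u)=\frac1{\sqrt T}\sum_{s=t}^{t'-1}\bigl(f_s(z_s)-f_s(u)\bigr),\qquad u\in\mathcal K,$$
and its *summary* is $(z_t,z_{t'},r)$. Summaries are compared componentwise, using the supremum norm for scores. A segment is *linear* if its costs are linear, in which case its score is affine.

A *history* is a segment that starts in round 1 from the learner's initial point. Padding with zero costs shows that every history has $r\le A$.

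We use three elementary facts.

*Replaying.* Suppose the costs of a segment of length $N$ are replayed from a starting state at distance at most $\delta$. Every state then changes by at most $\omega(\delta)$, and the score by at most $LN\omega(\delta)$.

*Pulling.* To *pull toward $q$* is to present, at state $z$, the linear cost with gradient $\ell(z-q)/\|z-q\|$, or zero if $z=q$. This adds $\ell\|z-q\|/\sqrt T$ to $r(q)$. The learner is deterministic, so an oblivious adversary can do this.

*Affine functions.* If $a$ is affine, $a\le B$ on $\mathcal K$, and $x\in\mathcal K^\circ$, then
$$\sup_{\mathcal K}(B-a)\le\kappa(x)\bigl(B-a(x)\bigr),\qquad\kappa(x)=1+\frac D{\operatorname{dist}(x,\partial\mathcal K)}.\tag{2}$$
To bound $B-a(u)$, evaluate $B-a\ge0$ at the point $x-\operatorname{dist}(x,\partial\mathcal K)(u-x)/D$.

For $\tau\in[0,1]$, let $W_T^*(\tau,u)$ be the supremum of $r(u)$ over histories with at most $\tau T$ costs. Define $W_T$ in the same way using linear histories. Let $W^*$ and $W$ be their limits. Both take values in $[0,A]$ and are nondecreasing in $\tau$, and $W$ is convex in $u$.

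Call $\tau\in(0,1)$ *regular* if the following monotone functions are differentiable at $\tau$:

- $W^*(\cdot,q)$, for every rational point $q\in\mathcal K$;
- $\int_BW(\cdot,u)\,du$, for every closed ball $B\subset\mathcal K^\circ$ with rational centre and radius.

Lebesgue-almost every $\tau$ is regular. At a regular $\tau$, the function $W(\cdot,u)$ is continuous for every $u\in\mathcal K^\circ$. Indeed, its jump is a difference of convex functions of $u$, hence continuous in $u$, and it integrates to zero on every such ball.

Fix a regular $\tau$ and rounds $t_T$ with $\lim_Tt_T/T=\tau$. Let $I(S)$ be the set of rounds in $[t_T,t_T+S\sqrt T]$.

**Lemma 1 (random signs).** *Fix $u_1,\dots,u_m\in\mathcal K$, $v\in\mathcal G$ and $0<h<1-\tau$. Suppose that, for almost all $T$, there are $m$ histories ending in a common round of $I(S)$, in states at most $\delta$ apart, with $r_i(u_i)\ge c_i-o(1)$. Then, for $\xi\sim\mathcal N(0,1)$,*
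$$\mathbb E\max_i\Bigl[\sqrt h\,\xi\langle v,u_i\rangle+c_i-W^*(\tau+h,u_i)\Bigr]\le mL\sqrt h\,\omega(\delta).$$
*If the histories are linear, $W^*$ can be replaced by $W$.*

*Proof.* Extend all the histories to $\lfloor(\tau+h)T\rfloor$ costs, using the same costs $-\xi_t\langle v,\cdot\rangle$ with independent uniform signs $\xi_t$. Summing over the new rounds, put
$$X=T^{-1/2}\sum_t\xi_t,\qquad Y_i=T^{-1/2}\sum_t\xi_t\langle v,z_t^i\rangle.$$
For every outcome and every $i$,
$$X\langle v,u_i\rangle+r_i(u_i)-W_T^*(\tau+h,u_i)\le Y_i.$$
We have $\mathbb EY_1=0$. Orthogonality of martingale differences and stability give $\mathbb E|Y_i-Y_1|\le L\omega(\delta)\sqrt{h+o(1)}$. Take the maximum over $i$ and then the expectation. The central limit theorem applies to the resulting Lipschitz function of $X$, because $\mathbb EX^2\le1$. ∎

### A.2 Waiting and continuity

The update maps may behave badly in a few rounds. We now set those rounds aside.

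**Lemma 2.** *Some rounds can be designated as* stops *so that the following hold for all fixed $S,\epsilon>0$.*

*(a) All but $o(\sqrt T)$ rounds of $I(S)$ are stops.*

*(b) For almost all $T$, given any stops $t\le t'$ in $I(S)$ and any $z\in\mathcal K$, some linear segment from state $z$ in round $t$ to round $t'$ has summary $\epsilon$-close to $(z,z,0)$. We call this* waiting.

*(c) Fix $x\in\mathcal K^\circ$. For almost all $T$, some linear history ends at a stop in $I(1)$, within $\epsilon$ of $x$, with $r(x)\ge W(\tau,x)-\epsilon$.*

*(d) There is $\sigma>0$, independent of $S$, such that for almost all $T$, every segment of length at most $\sigma$ between stops of $I(S)$ has endpoints at most $\epsilon$ apart.*

*Proof.* Choose a countable dense set of points $q\in\mathcal K^\circ$ at which $W(\tau,\cdot)$ is differentiable. For each such $q$, take a linear history ending in round $t_T$ whose score at $q$ is within $1/T$ of the supremum over such histories. Continue it by pulling toward $q$, and call the result the *linear guide* for $q$. For each rational $q\in\mathcal K$, define a *general guide* in the same way, optimizing over all histories.

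During the pull, a guide's score at its target $q$ is nondecreasing. By continuity at $\tau$, this score stays within $o(1)$ of $W(\tau,q)$, respectively $W^*(\tau,q)$, throughout every $I(S)$. Hence every guide satisfies
$$\sum_{t\in I(S)}\|z_t-q\|=o(\sqrt T).\tag{3}$$

For a linear guide, the entire score converges, uniformly over $t\in I(S)$, to the tangent plane of $W(\tau,\cdot)$ at $q$. To see this, choose any round of $I(S)$ for each $T$. By (2) the corresponding scores are bounded. Their affine limit lies below $W(\tau,\cdot)$ on $\mathcal K^\circ$ and touches it at $q$, so it is that tangent plane.

Enumerate all the guides, with targets $q_i$ and states $z_t^i$. Put
$$e_t=\sum_i2^{-i}\|z_t^i-q_i\|,\qquad\lambda_T^2=\frac1T+\frac1{\sqrt T}\sum_{t=t_T}^T\exp\Bigl(-\frac{t-t_T}{\sqrt T}\Bigr)e_t.$$
By (3), $\lambda_T\to0$. Declare $t\ge t_T$ a stop if $e_t\le\lambda_T$. At every stop, guide $i$ is then within $2^i\lambda_T$ of its target.

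(a) By Markov's inequality, $I(S)$ contains at most $e^S\lambda_T\sqrt T$ other rounds.

(b) Choose finitely many linear guides whose targets are $\delta$-dense in $\mathcal K$. From $z$, replay the guide with the nearest target. That guide's own score between $t$ and $t'$ is $o(1)$. The replay therefore ends within $2\delta+\omega(2\delta)$ of $z$, with a score of norm at most $LS\omega(2\delta)+o(1)$. Take $\delta$ small.

(c) Use a linear guide whose target $q$ is near $x$. The tangent plane at $q$, evaluated at $x$, tends to $W(\tau,x)$ as $q\to x$.

(d) Let $Q\subset\mathcal K$ be a finite $\delta$-dense set of rational points, with $2\delta<\epsilon$. Suppose that, for almost all $T$, some segment of length at most $\sigma$ between stops $t\le t'$ goes from $x$ to $y$ with $\|x-y\|>\epsilon$. Let $p,q\in Q$ be nearest to $x,y$. Since $Q$ is finite, we may assume that $p$ and $q$ do not depend on $T$.

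Form two histories. The first follows the general guide for $p$ until $t$ and then replays the segment, losing at most $LD\sigma$ of its score at $p$. The second follows the general guide for $q$ until $t'$. Their final states are at most $2\delta+\omega(2\delta)$ apart. Lemma 1 with $v=\ell(p-q)/\|p-q\|$ gives
$$\ell(\epsilon-2\delta)\sqrt{\frac h{2\pi}}\le LD\sigma+\max_{q'\in Q}\bigl[W^*(\tau+h,q')-W^*(\tau,q')\bigr]+2L\sqrt h\,\omega\bigl(2\delta+\omega(2\delta)\bigr).$$
The maximum is $O(h)$ by regularity. Choosing $\delta$, then $h$, then $\sigma$ small makes the inequality false. None of these choices involves $S$. ∎

### A.3 Round trips produce a potential

The next definition describes what the adversary can do arbitrarily often.

**Definition 2.** A triple $(x,y,r)$, with $x,y\in\mathcal K$ and $r\in C(\mathcal K)$, is a *move* if for every $\epsilon>0$ there is $\delta>0$ such that, for every $S$, there is $S'$ with the following property. For almost all $T$, from every stop in $I(S)$ and every state within $\delta$ of $x$, some segment ends at a stop in $I(S')$ with final state and score $\epsilon$-close to $y$ and $r$. The move is *linear* if these segments can be taken linear.

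Two closure properties follow directly from the definition, both for moves and for linear moves.

- The moves $(x,y,r)$ and $(y,w,r')$ concatenate to a move $(x,w,r+r')$.
- For fixed $x$, the set of pairs $(y,r)$ forming a move is closed.

For $x\in\mathcal K^\circ$ we also have
$$r\le\kappa(x)A\ \text{ for every move }(x,y,r),\qquad r\le0\ \text{ for every move }(x,x,r).\tag{4}$$
For the first bound, append the move to a history from Lemma 2(c). By (2), that history has score at least $A-\kappa(x)(A+\epsilon)$ everywhere, while the total score is at most $A$. For the second bound, repeat the move arbitrarily many times and apply the first.

Write $\operatorname{Lim}=\lim_j\lim_T$, with both limits taken along the ultrafilter.

**Lemma 3.** *Suppose that, for every $j\in\mathbb N$ and almost all $T$, we are given a segment of length at most $N$ between stops of $I(S_j)\setminus I(j)$. Then the limit $\operatorname{Lim}$ of their summaries is a move. It is linear if the segments are.*

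*Proof.* The limit exists by the Arzelà–Ascoli theorem. Given $\epsilon$, choose $\delta$ with $3\delta+(1+LN)\omega(3\delta)\le\epsilon$. Given $S$, choose $j\ge S$ such that the $j$-th summary is $\delta$-close to the limit for almost all $T$, and put $S'=S_j$. Wait, with accuracy $\delta$, until that segment begins, and then replay it. ∎

**Lemma 4.** *There is a convex $C^1$ function $\psi$ on $\mathcal K^\circ$, with tangent planes $a_x(u)=\psi(x)+\langle\nabla\psi(x),u-x\rangle$, such that for all $x,y\in\mathcal K^\circ$:*

- *$(x,y,a_y-a_x)$ is a linear move;*
- *every move $(x,y,r)$ satisfies $r\le a_y-a_x$.*

*Proof.* **Step 1: there is a linear move $(x,y,r)$ with $r(y)\ge0$.** Start from $x$ at the first stop after $I(j)$, and pull toward $y$ for $\lfloor N\sqrt T\rfloor$ rounds. Cutting this run at its last stop and using Lemma 3 and (4) gives
$$\operatorname{Lim}\frac{\ell}{\sqrt T}\sum_t\|z_t-y\|\le\kappa(x)A.$$
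Now cut it instead at the stop whose state is nearest to $y$. By Lemmas 2(a) and 3, we obtain a linear move $(x,y_N,r_N)$ with $r_N(y)\ge0$ and $\ell N\|y_N-y\|\le\kappa(x)A$. The scores $r_N$ are bounded by (2) and (4). Take a cluster point as $N\to\infty$.

**Step 2: some round trip has score zero.** Let $\pi(x,y)$ be the infimum of $\|r+r'\|_\infty$ over linear moves $(x,y,r)$ and $(y,x,r')$. By concatenation, $\pi$ is a pseudometric on $\mathcal K^\circ$.

Fix $x$ and let $y\to x$. Take $r,r'$ from Step 1, so that $r(y)\ge0$ and $r'(x)\ge0$. By (2) and (4), $r$ stays bounded. Any cluster point $r_0$ gives a move $(x,x,r_0)$ with $r_0(x)\ge0$, and then (4) and (2) force $r_0=0$. Thus the slope of $r$ tends to zero, and
$$(r+r')(x)\ge r(x)-r(y)\ge-o(\|y-x\|).$$
Since $r+r'\le0$ by (4), inequality (2) gives $\pi(x,y)=o(\|y-x\|)$.

For each $x_0$, the function $\pi(x_0,\cdot)$ therefore has zero derivative everywhere. Hence $\pi\equiv0$. Minimizing sequences are bounded by (4), so the infimum is attained.

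**Step 3: the potential.** Fix $x_0\in\mathcal K^\circ$. By Step 2, for each $x$ there is an affine $a_x$ such that $(x_0,x,a_x)$ and $(x,x_0,-a_x)$ are linear moves. By (4), $a_{x_0}=0$. Concatenation gives the move $(x,y,a_y-a_x)$. Closing any move $(x,y,r)$ into a round trip gives $r\le a_y-a_x$.

Applied to the move of Step 1, this inequality gives $a_x(y)\le a_y(y)$. Hence $\psi(y):=a_y(y)=\max_xa_x(y)$ is convex, and $a_y$ supports it at $y$.

Finally, let $y_i\to y\in\mathcal K^\circ$. The supporting planes $a_{y_i}$ are bounded. Any cluster point $a$ gives a move $(x_0,y,a)$, so $a\le a_y$, with equality at $y$. By (2), $a=a_y$. Thus $\psi$ has a continuous selection of subgradients, and so it is $C^1$. ∎

### A.4 The potential is quadratic

**Limit trajectories.** For each $j$ and almost all $T$, choose a stop $t^0\in I(S_j)\setminus I(j)$, a starting state, and subsequent costs. Let $t(s)$ be the first stop at or after $t^0+s\sqrt T$, and put $z(s)=\operatorname{Lim}z_{t(s)}$. By Lemma 2(a) and (d), the curve $z$ is uniformly continuous and
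$$\operatorname{Lim}\frac1{\sqrt T}\sum_{t(s)\le t<t(s+\sigma)}\|z_t-z(s)\|=o(\sigma)\qquad(\sigma\downarrow0),\tag{5}$$
uniformly in $s$. By Lemma 3, every portion of the curve, together with its limiting score, is a move.

A *schedule* is a finite list of costs $f^i$ and times $0=s_0<s_1<\cdots$. To run it from $x$, let $t^0$ be the first stop after $I(j)$, and present $f^i$ in the rounds $t(s_{i-1})\le t<t(s_i)$. The resulting trajectories have three properties.

- Extending the schedule extends the trajectory.
- Trajectories from $x$ and $x'$ under the same schedule stay within $\omega(\|x-x'\|)$.
- By (5), a portion with cost $f$ has score $\int\bigl(f(z(s))-f(u)\bigr)ds$.

**Lemma 5.** *While a trajectory is in $\mathcal K^\circ$ and the scheduled cost is $f$,*
$$\frac d{ds}\nabla\psi(z(s))=-\nabla f(z(s)).\tag{6}$$
*Moreover, $\nabla\psi$ is injective.*

*Proof.* Put $x=z(s)$, $y=z(s+\sigma)$ and $p_\sigma=(\nabla\psi(x)-\nabla\psi(y))/\sigma$. Since $a_y(x)\le a_x(x)$, Lemma 4 gives, uniformly in $u\in\mathcal K$,
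$$\sigma\bigl(f(x)-f(u)\bigr)-o(\sigma)\le(a_y-a_x)(u)\le-\sigma\langle p_\sigma,u-x\rangle.$$
As $x$ is interior, $p_\sigma$ stays bounded, and each cluster point is a subgradient of $f$ at $x$. This proves (6) for right derivatives. These are continuous, so (6) follows.

Suppose $\nabla\psi(x)=\nabla\psi(y)$. Start at $x$ with the linear cost of gradient $\mu(x-y)$, for small $\mu>0$. Then $\nabla\psi(z(s))-\nabla\psi(y)=\mu s(y-x)$ for small $s>0$. Monotonicity of $\nabla\psi$ gives $\langle y-x,z(s)-y\rangle\ge0$. Letting $s\downarrow0$ gives $x=y$. ∎

**Lemma 6.** *The function $\psi$ is quadratic, with a Hessian $H\succ0$. For all $x,y\in\mathcal K$, every move $(x,y,r)$ satisfies*
$$r(u)\le r_{xy}(u):=\tfrac12\|u-x\|_H^2-\tfrac12\|u-y\|_H^2.\tag{7}$$

*Proof.* By invariance of domain, $\nabla\psi$ is a homeomorphism from $\mathcal K^\circ$ onto a connected open set $\Theta$. Let $Z$ be its inverse. Fix $\theta_0\in\Theta$ and closed balls $B_1\subsetneq B_2\subset\Theta$ centred at $\theta_0$.

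**Step 1: an extremal gap.** Fix a vector $c\ne0$ and a small $\lambda>0$. Start two trajectories from $Z(\theta_0)$ and $Z(\theta_0+\lambda c)$ under a common schedule. Write their images under $\nabla\psi$ as $\theta(s)$ and $\theta(s)+\delta(s)$.

Let $\mathcal D$ be the closure of the set of final gaps $\delta$, over all schedules that keep both trajectories in $Z(B_2)$. By stability and uniform continuity of $\nabla\psi$ on $Z(B_2)$, the set $\mathcal D$ shrinks to $\{0\}$ as $\lambda\to0$. We may therefore assume that $B_1+\mathcal D$ lies in the interior of $B_2$.

Let $\delta_*$ maximize $\langle c,\cdot\rangle$ on $\mathcal D$. It is nonzero, because $\lambda c\in\mathcal D$. We claim that
$$Z(\theta+\delta_*)-Z(\theta)\in\mathbb Rc\qquad\text{for all }\theta\in B_1.\tag{8}$$
If this fails at $\theta$, there is a vector $w$ with
$$\langle w,Z(\theta+\delta_*)-Z(\theta)\rangle>0>\langle w,c\rangle.$$
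Take a schedule whose final gap is close to $\delta_*$. By (6), a linear cost translates the pair inside $B_2$ until its first point is $\theta$, without changing the gap. Then apply the cost $\frac\mu2\langle w,\cdot\rangle^2$, which lies in $\mathcal F$ for small $\mu>0$. By (6),
$$\frac d{ds}\langle c,\delta(s)\rangle=-\mu\langle w,c\rangle\,\bigl\langle w,Z(\theta(s)+\delta(s))-Z(\theta(s))\bigr\rangle.$$
The right side exceeds a positive constant on a fixed neighbourhood of $(\theta,\delta_*)$, and both dual points move at speed at most $L$. So $\langle c,\delta\rangle$ increases by a fixed positive amount, however close to $\delta_*$ the gap started. This contradicts maximality and proves (8).

Let $\lambda\to0$ along a sequence for which $\delta_*/\|\delta_*\|$ converges to a unit vector $e_c$. Summing (8) along arithmetic progressions and using continuity of $Z$ gives
$$Z(\theta+se_c)-Z(\theta)\in\mathbb Rc\tag{9}$$
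whenever both arguments are interior to $B_1$.

**Step 2: $Z$ is affine.** Let $e_1,\dots,e_d$ be the directions $e_c$ obtained from the $d$ coordinate vectors. By (9), the coordinate $Z_i$ is constant along $e_j$ for $j\ne i$. These directions form a basis: if $e_i$ were spanned by the others, all of $Z$ would be locally constant along $e_i$, contradicting injectivity. Near $\theta_0$ we can therefore write
$$Z_i\Bigl(\theta_0+\sum_js_je_j\Bigr)=\zeta_i(s_i).$$

Now take $c=(1,\dots,1)$ and write $e_c=\sum_ib_ie_i$. By (9), the increment $\zeta_i(s_i+b_is)-\zeta_i(s_i)$ is the same for all $i$. Since $d\ge2$ and the $s_i$ vary independently, it does not depend on $s_i$. By injectivity it is nonzero for small $s\ne0$, so every $b_i$ is nonzero.

A continuous function whose increments do not depend on the base point is affine. Hence $Z$ is affine near $\theta_0$. As $\theta_0$ was arbitrary and $\Theta$ is connected, $Z$ is affine. Thus $\psi$ is quadratic. Its Hessian $H$ is positive definite by convexity and injectivity, and $a_y-a_x=r_{xy}$.

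**Step 3: the boundary.** Suppose at least one of $x,y$ is interior. From $x$, run the linear cost with gradient $\mu H(x-y)$ for time $1/\mu$, with $\mu$ small. The trajectory is $x+\mu s(y-x)$. For interior $x$, this follows from (6) and continuity. For interior $y$, it follows by starting from $x+\epsilon(y-x)$ and using stability as $\epsilon\downarrow0$.

The score of this trajectory is $\langle H(x-y),\frac{x+y}2-u\rangle=r_{xy}(u)$, so $(x,y,r_{xy})$ is a move. An arbitrary move $(x,y,r)$ can now be closed into a round trip from an interior point $x_0$. By (4), $r_{x_0x}+r+r_{yx_0}\le0$, which is (7). ∎

### A.5 Two bounds on the value function

**Lemma 7.** *(a) For every finitely supported random point $U\in\mathcal K^\circ$ with mean $x$,*
$$\mathbb E\,W(\tau,U)\ge W(\tau,x)+\tfrac12\mathbb E\|U-x\|_H^2.$$
*The last expectation can be made arbitrarily close to $\varrho_H^2$. In particular, $\varrho_H^2\le2A$.*

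*(b) For every closed rational ball $B\subset\mathcal K^\circ$, the derivative of $|B|^{-1}\int_BW(\cdot,u)\,du$ at $\tau$ is at least $L_H^2/2$.*

*Proof.* (a) Take a history from Lemma 2(c) ending sufficiently near $x$, with affine score $r$. For each value $u$ of $U$, append the linear move $(x,u,r_{xu})$. This gives
$$W(\tau,u)+o(1)\ge r(u)+\tfrac12\|u-x\|_H^2-\epsilon.$$
Average over $U$, use $r(x)\ge W(\tau,x)-\epsilon$, and let $\epsilon\to0$.

The centre of the smallest $H$-ball containing $\mathcal K$ is a convex combination of its contact points. Moving these points slightly into $\mathcal K^\circ$ gives a variance arbitrarily close to $\varrho_H^2$.

(b) Put $w_h=W(\tau+h,\cdot)-W(\tau,\cdot)\ge0$, and fix $x,u_1,\dots,u_m\in\mathcal K^\circ$. For each $i$, take a history from Lemma 2(c) at $u_i$, append the linear move from $u_i$ to $x$, and wait until a common stop.

These histories can be made to end arbitrarily near $x$. Their scores at $u_i$ are at least $W(\tau,u_i)-\frac12\|u_i-x\|_H^2$, up to an arbitrarily small error. Lemma 1 therefore gives
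$$\mathbb E\max_i\Bigl[\sqrt h\,\xi\langle v,u_i-x\rangle-\tfrac12\|u_i-x\|_H^2-w_h(u_i)\Bigr]\le0.$$

Choose $v\in\mathcal G$ with $\|v\|_{H^{-1}}=L_H$, and let $\hat\xi$ be a function of $\xi$ taking finitely many values. Let the $u_i$ be the possible values of $x+\sqrt h\,\hat\xi H^{-1}v$. Then
$$\mathbb E\,w_h\bigl(x+\sqrt h\,\hat\xi H^{-1}v\bigr)\ge hL_H^2\,\mathbb E\bigl[\xi\hat\xi-\hat\xi^2/2\bigr].$$
Integrate over $x$ in a ball concentric with $B$, with radius smaller by $O(\sqrt h)$, so that all these points lie in $B$. The integral of the left side is at most $\int_Bw_h$. Divide by $h|B|$, let $h\downarrow0$, and then let $\hat\xi\to\xi$ in $L^2$. ∎

### A.6 Proofs of the main results

**Proof of Theorem 1.** Call a round $t\le T-N\sqrt T$ *bad* if no suitable matrix exists. Suppose that, for some $c>0$ and infinitely many $T$, at least $cT$ rounds are bad. Choose the ultrafilter to contain this set of horizons.

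*Finding recurrent bad rounds.* Call $t$ *rich* if, for every $1\le m\le T^{3/4}$, the interval $[t,t+m)$ contains at least $cm/2$ bad rounds. Sweep through the rounds from left to right. At a rich round advance by one, and otherwise skip an interval witnessing that the round is not rich. This shows
$$cT\le\#\{\text{rich rounds}\}+\tfrac c2\bigl(T+T^{3/4}\bigr).$$
So for large $T$, at least $cT/3$ rounds are rich.

Let $\phi_T(\tau)$ be the distance from $\tau$ to $\{t/T:t\text{ rich}\}$. These 1-Lipschitz functions converge uniformly on $[0,1]$ to some $\phi$. For every $\delta>0$ and almost all $T$, the set $\{\phi\le\delta\}$ contains $[(t-1)/T,t/T]$ for all rich $t$. Hence $\{\phi=0\}$ has measure at least $c/3$ and contains a regular $\tau$.

Choose rich rounds $t_T$ with $t_T/T\to\tau$, and let $H$ be the matrix from Lemma 6. By Lemma 7(a), $\varrho_H^2\le2A$. For each $j$ and almost all $T$, the set $I(4j/c)\setminus I(j)$ contains at least $j\sqrt T-1$ bad rounds. By Lemma 2(a), one of them is a stop. Take it as $t^0$, with a starting point and costs for which the conclusion fails for this $H$. Pad the costs with zeros.

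*Comparing the limits.* Let $z(s)$ be the learner's limit trajectory, and let $y(s)=\operatorname{Lim}y_{t(s)}$ be that of $\mathrm{OGD}_H$ on the same data. The steps of $\mathrm{OGD}_H$ have size $O(T^{-1/2})$, so $y$ satisfies (5). By (1), its limiting scores satisfy (7).

We now use the standard uniqueness argument for evolution variational inequalities [2]. On $[s,s+\sigma]$, apply (7) to the learner with $u=y(s)$, and to $\mathrm{OGD}_H$ with $u=z(s+\sigma)$. Adding the two inequalities gives
$$\begin{aligned}&\tfrac12\|z(s+\sigma)-y(s+\sigma)\|_H^2-\tfrac12\|z(s)-y(s)\|_H^2\\&\qquad\le\operatorname{Lim}\frac1{\sqrt T}\sum_{t(s)\le t<t(s+\sigma)}\Bigl[f_t(z(s+\sigma))-f_t(z_t)+f_t(y(s))-f_t(y_t)\Bigr].\end{aligned}$$
By (5) and Lipschitz continuity of the costs, the right side is $o(\sigma)$ uniformly in $s$. Since $z(0)=y(0)$, summing over a fine partition gives $z\equiv y$. Using (5) once more,
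$$\operatorname{Lim}\frac1{\sqrt T}\sum_{t^0\le t<t(N+1)}\|z_t-y_t\|=0.$$
The data were chosen so that these normalized sums exceed $\epsilon$, a contradiction. ∎

**Proof of Corollary 1.** Let $|\cdot|$ be the norm. The family is stable, and under a common schedule the $|\cdot|$-distance between two trajectories does not increase.

Fix $x\in\mathcal K^\circ$ and $w\ne0$, and apply the cost $\frac\mu2\langle w,\cdot-x\rangle^2$. By (6) and Lemma 6, the trajectory from $x$ is constant. For small $p$, the trajectory from $x+p$ converges to $x+P_wp$, where $P_w$ is the $H$-orthogonal projection onto $w^\perp$. Hence $|P_wp|\le|p|$, and by homogeneity this holds for all $p$.

Suppose $\|p\|_H=\|p'\|_H$, and let $\varphi$ be the $H$-angle between these vectors. A product of $m$ such projections takes $p$ to $\cos^m(\varphi/m)\,p'$. Letting $m\to\infty$ gives $|p'|\le|p|$, and equality follows by symmetry. Thus $|\cdot|$ is a multiple of $\|\cdot\|_H$. ∎

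**Proof of Theorem 2.** The upper bound follows from (1). A gradient step on a smooth convex function is nonexpansive in $\|\cdot\|_H$ once $\sqrt T\ge\beta\|H^{-1}\|/2$ [7, Proposition 18]. The projection $\Pi_H$ is also nonexpansive, which gives (C2) and (C3).

For the lower bound, take any finite $A>\liminf R_T/\sqrt T$. If there is none, there is nothing to prove. For each regular $\tau$, apply the construction with $t_T=\lceil\tau T\rceil$ to obtain a matrix $H_\tau$. Put $b=\inf_\tau L_{H_\tau}^2/2$.

By Lemma 7(b), the average of $W$ over any rational ball is a monotone function of time with derivative at least $b$ almost everywhere. Integrating in time and shrinking the ball gives
$$W(\tau',u)-W(\tau,u)\ge b(\tau'-\tau)\qquad(0\le\tau\le\tau'\le1,\ u\in\mathcal K^\circ).$$
For regular $\tau$, and $U$ and $x$ as in Lemma 7(a), it follows that
$$\begin{aligned}A\ge\mathbb E\,W(1,U)&\ge b(1-\tau)+W(\tau,x)+\tfrac12\mathbb E\|U-x\|_{H_\tau}^2\\&\ge b+\tfrac12\mathbb E\|U-x\|_{H_\tau}^2.\end{aligned}$$
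Optimizing over $U$ and using the definition of $\Gamma$,
$$A\ge b+\tfrac12\varrho_{H_\tau}^2\ge\Gamma+b-\tfrac12L_{H_\tau}^2.$$
Taking the supremum over regular $\tau$ gives $A\ge\Gamma$. ∎

## B Omitted Proofs for Section 4

**Proof of Corollary 2.** The lower bound is Theorem 2 applied to the empty schedule.

*Passive upper bound.* Take an optimal $H$, for which $\varrho_H^2=L_H^2=\Gamma$. Apply the passive construction to $\mathrm{OGD}_H$ in coordinates where $H=I$. The $i$-th noise addition, followed by projection, increases $\mathbb E\|y_t-u\|_H^2$ by at most $di^2\Gamma/(\varepsilon T)$. Summing (1) bounds the expected regret by
$$\Gamma\sqrt T+\frac{\Gamma dk^3}{2\varepsilon\sqrt T}.$$

*The $\ell_1$ ball.* Averaging over the vertices of $\mathcal K$ and of $\mathcal G$ gives $\varrho_H^2\ge\operatorname{tr}(H)/d$ and $L_H^2\ge\operatorname{tr}(H^{-1})$. By Cauchy–Schwarz, $\varrho_HL_H\ge\sqrt d$, with equality for $H=I$.

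*Retraining.* Let $p=1+1/\ln(2d)$ and $\Psi(z)=\frac{e^2}{2(p-1)}\|z\|_p^2$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ [4], and $\|z\|_1\le e\|z\|_p$. So $\Psi$ is 1-strongly convex in $\|\cdot\|_1$.

Play the minimizer over $\mathcal K$ of the function $F$ given by $\Psi/\eta$ plus the sum of the retained costs. This unlearns exactly. Shift each cost to take values in $[0,2]$ on $\mathcal K$, which changes neither the plays nor the regret.

By strong convexity, inserting $f_t$ raises $\min F$ by at least $f_t(z_t)-\eta/2$. A deletion lowers it by at most 2. Initially $\min F=0$, and at the end $\min F\le\Psi(u)/\eta+\sum_tf_t(u)$ for every $u$. The regret is therefore at most
$$\frac{e^2\ln(2d)}{2\eta}+\frac{\eta T}2+2k.$$
Optimizing $\eta$ gives the stated bound. ∎

**Proof of Theorem 3.** Contraction lets us compress the learner's state by Maurey's sampling method [12]. We then use an information argument of the kind used for learners with bounded memory [14, 16]. Our cost distribution does not depend on the learner, so it suffices to treat deterministic learners.

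*The costs.* Assume $J\ge1$. Let $n$ be the largest odd integer at most $T/J$, so that $n\ge T/(3J)$. Use $J$ blocks of $n$ rounds with costs $-\langle\xi_t,\cdot\rangle$, where $\xi_t\in\{\pm1\}^d$, followed by zero costs.

Under $P$, all the signs are independent and uniform. Let $s_{ji}$ be the sign of the sum of coordinate $i$ over block $j$. Let $P_i$ have density $\prod_j(1+s_{ji}/2)$ with respect to $P$. The adversary draws $i$ uniformly and then samples from $P_i$. By Khintchine's inequality, the $i$-th coordinate vector has expected gain at least $\frac12\sqrt{n/2}$ per block.

*The learner's gain.* Let $Y_j(z)=\sum_t\langle\xi_t,z_t\rangle$ be the learner's gain in block $j$ when it starts that block at $z$. Under $P$, orthogonality of martingale differences and (C2) give
$$\mathbb EY_j(z)=0,\qquad\mathbb EY_j(z)^2\le n,\qquad\mathbb E\bigl(Y_j(z)-Y_j(z')\bigr)^2\le n\|z-z'\|^2.$$
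Put $\phi_{ji}(z)=\mathbb E_P[s_{ji}Y_j(z)]/\sqrt n$. Each $\phi_{ji}$ is 1-Lipschitz, and Bessel's inequality gives $\sum_i\phi_{ji}(z)^2\le1$. Under $P_i$, the expected gain from $z$ is $\frac{\sqrt n}2\phi_{ji}(z)$.

*Compression.* Let $x_j$ be the true state at the start of block $j$, and put $\tilde x_1=x_1$. To obtain $\tilde x_{j+1}$, first run block $j$ from $\tilde x_j$. Then replace the result by the average of $m=25J$ independent random vertices of $\mathcal K$, each having that result as its mean.

This replacement is unbiased and has variance at most $1/m$. By (C2), under every $P_i$,
$$\mathbb E\|x_j-\tilde x_j\|^2\le J/m=1/25.$$
Moreover, $\tilde x_{j+1}$ takes at most $(2d+1)^m$ values.

*Information.* Let $Q$ and $Q_i$ be the laws of $(\tilde x_1,\dots,\tilde x_J)$ under $P$ and $P_i$. Both are Markov chains. The ratio of the transition probabilities of $Q_i$ to those of $Q$ is $1+b_{ji}/2$, where $b_{ji}=\mathbb E_P[s_{ji}\mid\tilde x_j,\tilde x_{j+1}]$. Since $\mathbb E_Pb_{ji}=0$ and $-\ln(1+a)\le-a+a^2$ for $|a|\le\frac12$,
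$$\mathrm{KL}(Q\,\|\,Q_i)\le\frac14\sum_{j<J}\mathbb E_Pb_{ji}^2\le\frac12\sum_{j<J}I_P(s_{ji};\tilde x_{j+1}\mid\tilde x_j).$$
The second step is Pinsker's inequality.

Under $P$, the signs $s_{j1},\dots,s_{jd}$ are independent given $\tilde x_j$. For each $j$, the mutual informations therefore sum over $i$ to at most $m\ln(2d+1)$. Pinsker's and Jensen's inequalities now give
$$\frac1d\sum_i2\,\mathrm{TV}(Q,Q_i)\le\sqrt{\frac{Jm\ln(2d+1)}d}\le\frac15.$$

*Conclusion.* Replace $x_j$ by $\tilde x_j$, then replace $P_i$ by $P$, and finally apply the Bessel bound. This yields
$$\frac1d\sum_i\mathbb E_{P_i}\phi_{ji}(x_j)\le\frac15+\frac15+\frac1{\sqrt d}\le0.44,$$
where we used that $J\ge1$ implies $\sqrt d\ge25$. The expected regret is thus at least
$$\frac{J\sqrt n}2\Bigl(\frac1{\sqrt2}-0.44\Bigr)\ge\frac{J\sqrt n}8\ge\frac{\sqrt{JT}}{14}.\qquad∎$$
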